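\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Psucc}{P_{\mathrm{succ}}}
\newcommand{\etatr}{\eta_{\mathrm{tr}}}
\newcommand{\sle}{\le_{\Sigma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
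\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\val}{\operatorname{val}}

\title{Quadratic Sum-of-Squares Convergence for Quantum Channel Coding,\\ Independent of the Input Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ta and Tran introduced a sum-of-squares hierarchy for the optimal probability of sending one of $k$ classical messages through a quantum channel. They bounded its error at level $L$ by $O(d_A^2/L^2)$ times the advantage over random guessing, where $d_A$ is the input dimension. We prove that the same hierarchy converges quadratically with no dependence on $d_A$. For output dimension $d_B$, the additive error is $O(d_B^4/L^2)$, and the error relative to the advantage is $O(\min\{k,d_B\}\,d_B^4/L^2)$. For channels with classical output, $d_B^4$ can be replaced by $d_B^2\sqrt{\log(2d_B)}$. The proof builds an exactly unbiased sum-of-squares kernel on the output space. For two messages, we also construct channels with classical output and $d_A,d_B=\Theta(n)$ whose relative error is $\Omega(\min\{1,n^2/L^2\})$ at every level. Hence the quadratic rate is optimal, and for two messages our bound for classical outputs is optimal up to the factor $\sqrt{\log(2d_B)}$.
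\end{abstract}

\section{Introduction}

How reliably a single use of a noisy channel can carry a message is a basic question of information theory. For quantum channels it is also computationally hard. Let $\Phi$ be a quantum channel with input dimension $d_A$ and output dimension $d_B$. Write $\Psucc(\Phi,k)$ for the best success probability with $k$ equiprobable classical messages and no shared entanglement. Computing this value is NP-hard already for $k=2$, where it equals $(1+\etatr(\Phi))/2$ and $\etatr(\Phi)$ is the trace-norm contraction coefficient \cite{DFKR}.

Semidefinite programming (SDP) hierarchies give convergent upper bounds. The extension hierarchy of \cite{DFKR} has error $\operatorname{poly}(d_A,d_B)/\sqrt m$ at level $m$. Ta and Tran \cite[Theorem~4.5]{TT} constructed a sum-of-squares (SOS) hierarchy $U_L$ satisfying
\begin{equation}\label{eq:TT}
0\le U_L(\Phi,k)-\Psucc(\Phi,k)\le C\,\frac{d_A^2}{L^2}\Big(\Psucc(\Phi,k)-\frac1k\Big).
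\end{equation}
Here and below, $C$ denotes an absolute constant. To our knowledge, \eqref{eq:TT} is the best known rate for this hierarchy. It guarantees a small relative error only when $L$ is large compared with $d_A$, even if the output is a qubit. Yet $\Psucc(\Phi,k)$ depends only on the set of output states, which has dimension less than $d_B^2$. This suggests looking for a guarantee in terms of $d_B$ alone.

\paragraph{Our approach and main results.}
We keep the hierarchy and change the kernel used to analyze it. For every channel, every $k\ge2$ and every $L\ge1$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro-add}
U_L(\Phi,k)-\Psucc(\Phi,k)\le C\,\frac{d_B^4}{L^2}\,\min\Big\{1,\frac{d_B}{k}\Big\}\,\etatr(\Phi).
\end{equation}
Together with \eqref{eq:TT}, this yields
\begin{equation}\label{eq:intro-rel}
U_L(\Phi,k)-\Psucc(\Phi,k)\le C\,\frac{\min\{d_A^2,\ k\,d_B^4,\ d_B^5\}}{L^2}\Big(\Psucc(\Phi,k)-\frac1k\Big).
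\end{equation}
Thus level $O(d_B^2/\sqrt\eps)$ suffices for additive error $\eps\in(0,1)$, whatever $d_A$ and $k$ are. The bound \eqref{eq:intro-rel} improves on \eqref{eq:TT} when $d_A^2$ is large compared with $\min\{k,d_B\}\,d_B^4$. For qubit outputs, the prefactor $d_A^2$ becomes an absolute constant. For measurement channels, whose output is classical, \eqref{eq:intro-add} holds with $d_B^2\sqrt{\log(2d_B)}$ in place of $d_B^4$.

We also prove a lower bound for two messages. For every sufficiently large $n$, Theorem~\ref{thm:lower} gives a measurement channel with $d_A=n+3$ and $d_B=2n+2$ whose relative error is $\Omega(\min\{1,n^2/L^2\})$ for all $L$. The exponent of $L$ therefore cannot be improved, even with a constant depending on the channel. Nor can $d_A^2$ in \eqref{eq:TT} be replaced by any function that is $o(d_A^2)$. For $k=2$, our bound for measurement channels is optimal up to $\sqrt{\log(2d_B)}$. For general channels and $k=2$, the best power of $d_B$ lies between $2$ and $4$, and we do not determine it.

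\subsection{Technical overview}

\emph{From certificates to unbiased kernels.}
Let $\sigma(x)$ be the output on the pure input described by a real unit vector $x$. It suffices to write $\sigma(x)=\sum_j\pi_j(x)y_j$, where the $\pi_j$ are sums of squares adding up to one and each matrix $y_j$ is close to some output state. We think of $y_j$ as an unbiased estimate of $\sigma(x)$. Its noise need not be of order $L^{-2}$. If the noise is the derivative of $\sigma$ at $x$ in a direction of length $\delta$, then the estimate is within $O(\delta^2)$ of the cone of outputs, because $\sigma$ is quadratic.

\emph{A kernel on the output space.}
We obtain noise of this form from the squared Fourier transform of a wave packet in a dual variable $\theta$. The phase of the packet encodes $\sigma(x)$. We realize it by the exponential of a triangular Toeplitz matrix, which is a polynomial in $x$. The envelope is shaped by the Gram matrix of the derivative of $\sigma$ at $x$, and is normalized by a determinant. Only $O(d_B^2)$ variables are integrated, and no degree depends on $d_A$.

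\emph{Removing the bias.}
This kernel is only approximately normalized and unbiased, while an SOS certificate must be an exact identity. We represent the residual by kernels at a scale four times coarser. The degrees and the errors then form geometric series, so no factor $\log L$ is lost.

\subsection{Related work}

\emph{Hierarchies and convergence rates.}
The hierarchy, and the idea of averaging pointwise dual solutions against an SOS kernel, are due to Ta and Tran \cite{TT}. They use the rotation-invariant kernels of Fang and Fawzi \cite{FF} on the input sphere; see also \cite{NOP}. Information-theoretic de Finetti theorems give rates $m^{-1/2}$ for extension hierarchies \cite{BBFS}, including a version whose constants depend only on the underlying convex bodies \cite{ZKSP}. For scalar polynomials on the sphere, a rate $L^{-4}$ was recently announced with formal proofs \cite{Blo}. Theorem~\ref{thm:lower} shows that this rate does not extend to $U_L$. Zeiss and Berta \cite{ZB} show, by localizing an entanglement witness, that the quadratic rate of \cite{NOP} for separability is optimal in fixed dimensions admitting PPT entanglement. Our lower bound also localizes a hard instance. It starts from the 3XOR theorem of \cite{Gri,Sch}, which was applied to quantum optimization problems in \cite{HNW}.

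\emph{Quantum mean estimation.}
Reading a vector from a linear phase by a Fourier transform is Jordan's method \cite{Jor}, applied to multivariate mean estimation in \cite{CHJ,Tang}. Kothari and O'Donnell \cite{KO} used Cayley-transform phases to make the cost of mean estimation depend on the second moment and not on the range. Lemma~\ref{lem:phase} is a polynomial version of their idea, with an auxiliary register resembling the counter used for transducers \cite{BJY}. Removing bias across scales is in the spirit of \cite{RG}. We use these ideas, but no theorem from these works.

\paragraph{Organization.}
Section~\ref{sec:back} recalls the hierarchy and fixes the rules for certified inequalities. Section~\ref{sec:kernel} introduces the components of the kernel, and Section~\ref{sec:conv} proves the upper bounds. Section~\ref{sec:lower} proves the lower bound. Appendix~\ref{app:env} constructs the envelope.

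\section{Background}\label{sec:back}

\subsection{Basic notation}

We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, $\norm\cdot_\infty$ for the operator norm, and $\norm\cdot_1$ for the trace norm. Constants in $O(\cdot)$ are absolute. For a channel $\Phi$, let $\cO$ be its compact convex set of output states, and put $\tau=\Phi(I/d_A)$. We call $\Phi$ a \emph{measurement channel} if all states in $\cO$ are diagonal in a common basis.

The coefficient $\etatr(\Phi)$ is the least $\eta\ge0$ such that $\norm{\Phi(\rho)-\Phi(\rho')}_1\le\eta\norm{\rho-\rho'}_1$ for all states $\rho,\rho'$. In particular,
\begin{equation}\label{eq:diam}
\norm{\omega-\tau}_1\le2\etatr(\Phi)\qquad(\omega\in\cO).
\end{equation}
Set $D=2d_A$ and identify $\C^{d_A}$ with $\R^D$. If $x\in\R^D$ represents $u\in\C^{d_A}$, let $\sigma(x)=\Phi(uu^\dagger)$. This is a homogeneous quadratic map.

\subsection{Problem statement}

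The value $\Psucc(\Phi,k)$ is the maximum of $\frac1k\sum_i\Tr(M_i\omega_i)$ over $\omega_1,\dots,\omega_k\in\cO$ and positive operator-valued measures (POVMs) $(M_1,\dots,M_k)$. Decoding only the first two messages gives $k\Psucc(\Phi,k)\ge2\Psucc(\Phi,2)$, that is,
\begin{equation}\label{eq:eta}
\etatr(\Phi)\le k\Psucc(\Phi,k)-1.
\end{equation}
For arbitrary Hermitian $y_1,\dots,y_k$, SDP duality \cite{Wat} gives
\begin{equation}\label{eq:dual}
\max_{(M_i)\ \mathrm{POVM}}\frac1k\sum_i\Tr(M_iy_i)=\min\{\Tr Y:\ Y\succeq y_i/k\text{ for all }i\}.
\end{equation}

\begin{definition}[\cite{TT}]\label{def:U}
Let $\cX=(\mathbb S^{D-1})^k$, with points $(x_1,\dots,x_k)$. The value $U_L(\Phi,k)$ is the infimum of $\gamma$ over Hermitian matrix polynomials $Y$, of degree at most $2L$ in each block $x_i$, such that on $\cX$ each $Y-\sigma(x_i)/k$ is a sum of matrices $RR^\dagger$ and $\gamma-\Tr Y$ is a sum of squares. All factors are polynomials of degree at most $L$ in each block.
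\end{definition}

In \cite{TT} these identities are taken modulo the sphere equations, which is equivalent by Lemma~B.2 there. The values $U_L$ are nonincreasing upper bounds on $\Psucc$ \cite[Proposition~3.3]{TT}.

\subsection{Certified inequalities on the sphere}

We regard polynomials in $x\in\R^D$ as functions on $\mathbb S^{D-1}$. Let $\Sigma_\ell$ be the cone of sums of squares of real polynomials of degree at most $\ell$. It contains $|u|^2$ for every complex vector polynomial $u$ of that degree. We write $f\sle f'$ \emph{at level $\ell$} if $f'-f\in\Sigma_\ell$. The following rules are used throughout.
\begin{itemize}
\item[(S1)] Certified inequalities can be added, and integrated over parameters other than $x$, without raising the level. Multiplication by an element of $\Sigma_\ell$ raises the level by $\ell$.
\item[(S2)] For vector polynomials $u,v$, a constant matrix $M$ and a constant $b>0$,
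\[
|Mu|^2\sle\norm M_\infty^2|u|^2,\qquad \pm2\re\ip uv\sle b|u|^2+b^{-1}|v|^2,\qquad |\ip uv|^2\sle|u|^2|v|^2.
\]
The levels are $\deg u$, $\max\{\deg u,\deg v\}$ and $\deg u+\deg v$. The last inequality is Lagrange's identity.
\item[(S3)] Suppose that a quadratic form $Q$ maps the sphere into a compact interval, and that a univariate polynomial $q$ is nonnegative there. Then $q(Q)\in\Sigma_{\deg q}$. This follows from the Markov--Luk\'acs theorem, since nonnegative quadratic forms lie in $\Sigma_1$.
\end{itemize}
The integration rule holds for every convex cone containing $0$ in a finite-dimensional space, closed or not. Indeed, if the integral of a cone-valued function were outside the cone, a separating functional on the span of the cone would vanish on the function almost everywhere. Induction on the dimension gives a contradiction.

\section{A Fourier kernel for quadratic maps}\label{sec:kernel}

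\subsection{Representations and their cost}

Fix $d\ge2$. Let $V$ be either $\Herm(\C^d)$ or its subspace of diagonal matrices. Set $p=d$ in the first case and $p=\lceil\log_2(2d)\rceil$ in the second, and define
\[
r=\dim V,\qquad m=8r,\qquad g=r/p,\qquad \mu=\sqrt{d/g}.
\]
Then $2\le p\le d\le r$ and $1\le g\le d\le2^p$. We have $\mu=1$ in the first case and $\mu=\sqrt p$ in the second. The norms $\norm\cdot_1$ and $\norm\cdot_\infty$ are dual on $V$, and $V$ has an orthonormal basis $e_1,\dots,e_r$ with $\norm{e_i}_1\le2$.

Let $h:\R^D\times\R^D\to V$ be symmetric and bilinear. Write $h(x)=h(x,x)$ and assume
\begin{equation}\label{eq:hnorm}
\norm{h(x)}_1\le|x|^2\qquad(x\in\R^D).
\end{equation}
For $u\in V$, define a real symmetric matrix $H_u$ by $x^\top H_uv=\ip u{h(x,v)}$. Then $\norm{H_u}_\infty\le\norm u_\infty\le|u|$. Let $c(y)$ be the trace-norm distance from $y\in V$ to the convex cone generated by the values $h(x)$. By duality,
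\begin{equation}\label{eq:cdual}
c(y)=\max\{-\ip uy:\ u\in V,\ \norm u_\infty\le1,\ H_u\succeq0\}.
\end{equation}

\begin{definition}
The cone $\cC_\ell$ consists of the finite sums $\sum_j\pi_j(x)\,(y_j,c_j)$ with $\pi_j\in\Sigma_\ell$, $y_j\in V$ and constants $c_j\ge c(y_j)$. The second component of such a pair is its \emph{cost}.
\end{definition}

Our goal is to show that $(h(x),C\mu r^2/\ell^2)\in\cC_\ell$. The cost can always be increased by an element of $\Sigma_\ell$. Also, for a $V$-valued polynomial $z$,
\begin{equation}\label{eq:crude}
\pm\ip{e_i}z\sle f\ \text{ at level $\ell$ for all $i$}\quad\Longrightarrow\quad(z,2rf)\in\cC_\ell.
\end{equation}
To see this, give the points $\pm e_i$ the weights $(f\pm\ip{e_i}z)/2$.

The next lemma turns a differential identity into an element of $\cC_\ell$. The parameter is $\theta=(\theta_1,\dots,\theta_4)\in V^4$, and $\nabla_1$ is the gradient in $\theta_1$. The other three components serve only to make a normalizing determinant polynomial. For a finite-dimensional Hilbert space $\cH$ and $\xi\in\R^D\otimes\cH$, we define $h(x,\xi)\in V\otimes\cH$ by applying $h(x,\cdot)$ to the first factor.

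\begin{lemma}\label{lem:fourier}
Let $\psi,\xi,\zeta$ take values in $\cH$, $\R^D\otimes\cH$ and $V\otimes\cH$, respectively. Assume that they are polynomials in $x$ of degree at most $\ell$, with coefficients smooth and compactly supported in $\theta$. Suppose that, for some $\kappa>0$,
\begin{equation}\label{eq:diff}
-\im\kappa^{-1}\nabla_1\psi=h(x)\otimes\psi+h(x,\xi)+\zeta.
\end{equation}
Then, for every $\eps>0$,
\[
\Big(\int\re\ip\psi{-\im\kappa^{-1}\nabla_1\psi}_{\cH}\,d\theta,\ \ \int\Big(\eps|\psi|^2+|\xi|^2+\frac d\eps|\zeta|^2\Big)d\theta\Big)\in\cC_{\ell+1}.
\]
\end{lemma}

\begin{proof}
Apply the unitary Fourier transform in $\theta_1$ with kernel proportional to $e^{-\im\kappa\ip{\theta_1}y}$. Equation \eqref{eq:diff} becomes
\[
y\otimes\hat\psi=h(x)\otimes\hat\psi+h(x,\hat\xi)+\hat\zeta.
\]
The integral of $|\hat\psi|^2\,(y,c(y))$ over $y,\theta_2,\theta_3,\theta_4$ lies in $\cC_\ell$. By Plancherel's theorem, its first component is the stated one.

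To bound its cost, fix $y$ and choose $u$ attaining \eqref{eq:cdual}. Pair the last display with $u\otimes\hat\psi$, take real parts and complete the square:
\[
c(y)|\hat\psi|^2=-\big|H_u^{1/2}(x\otimes\hat\psi+\tfrac12\hat\xi)\big|^2+\tfrac14|H_u^{1/2}\hat\xi|^2-\re\ip{u\otimes\hat\psi}{\hat\zeta}.
\]
The matrix $u$ does not depend on $x$. Since $\norm{H_u}_\infty\le1$ and $|u|^2\le d$, rule (S2) gives
$c(y)|\hat\psi|^2\sle\eps|\hat\psi|^2+|\hat\xi|^2+(d/\eps)|\hat\zeta|^2$ at level $\ell+1$. Integrate and apply Plancherel's theorem again.
\end{proof}

\subsection{The phase}

We need a polynomial substitute for $\exp(\im t\,x^\top Tx)$. Its degree and accuracy must not depend on $\norm T_\infty$, which will be much larger than the typical value of $|Tx|$.

\begin{lemma}\label{lem:phase}
Let $t>0$ and let $n\ge1$ be an integer. For real symmetric $D\times D$ matrices $T$, there is a $\C^n$-valued polynomial $F=F(x,T)$ whose derivative in $T$ along any symmetric $H$ satisfies
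\begin{equation}\label{eq:Fdiff}
-\im t^{-1}\partial_HF=(x^\top Hx)F+(x^\top H\otimes I)\xi_F+\zeta_F[H].
\end{equation}
Here $\xi_F$ does not depend on $H$, and $\zeta_F[H]$ is linear in $H$. All three polynomials have degree $O(n)$ in $x$ and are smooth in $T$. With $\cE=1+|Tx|^2$, at level $O(n)$,
\[
0\sle1-|F|^2\sle\frac{Ct}n\cE,\qquad|\xi_F|^2\sle\frac C{n^2}\cE,\qquad|\zeta_F[H]|^2\sle\frac{C\norm H_\infty^2}{n^4}\cE^2.
\]
\end{lemma}

\begin{proof}
Let $J$ be the nilpotent shift on $\C^n$, so $(Jv)_j=v_{j-1}$ with $v_0=0$. Put $W=I-(1-1/n)J$. Let $v$ be the unit vector proportional to $((j/n)^4)_{j=1}^n$. Before normalization its norm is at least $\sqrt n/3$, and its backward differences of order $i\le4$ are bounded by $24n^{-i}$. Since $W=(1-1/n)(I-J)+I/n$, we obtain
\begin{equation}\label{eq:smooth}
|W^iv|\le Cn^{-i}\qquad(0\le i\le4).
\end{equation}

Let $T$ and $W$ act on their respective factors of $\C^D\otimes\C^n$, and define
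\[
\mathbf R=(I-\im WT)^{-1},\qquad\mathbf M=(W-\im T)\mathbf R,\qquad\mathbf Y=(nW)^{-1}\mathbf R.
\]
For real $b$ and $\re w\ge1/n$,
\[
|w(1-\im wb)|=|w|^2|w^{-1}-\im b|\ge\re w\ge\frac1n,\qquad
\re\frac{w-\im b}{1-\im wb}=\frac{(1+b^2)\re w}{|1-\im wb|^2}\ge0.
\]
Diagonalize $T$ and apply von Neumann's inequality to the contraction $J$, using a Cayley transform for the second function. This gives $\norm{\mathbf Y}_\infty\le1$ and $\mathbf M+\mathbf M^\dagger\succeq0$. Direct calculation gives
\begin{equation}\label{eq:ids}
\mathbf R=I+\im nW^2T\mathbf Y,\qquad
\mathbf M=-\im T+nW^2(I+T^2)\mathbf Y=W^{-1}+(W-W^{-1})\mathbf R.
\end{equation}

Each of $\mathbf R,\mathbf M,\mathbf Y$ is a polynomial in $J$ whose coefficients are rational functions of $T$ without real poles. The constant coefficient of $\mathbf M$ is $I$. Hence, on the sphere,
\[
M_x:=(x^\top\otimes I)\mathbf M(x\otimes I)=I+\sum_{j=1}^{n-1}b_j(x)J^j
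\]
for complex quadratic forms $b_j$. As $J$ is nilpotent, $F_{t'}:=\exp(-t'M_x)v$ has degree at most $2n$ in $x$. Set $F=F_t$.

The matrices $W$ and $M_x$ commute, so
\begin{equation}\label{eq:decay}
-\frac d{dt'}|W^iF_{t'}|^2=2\re\ip{x\otimes W^iF_{t'}}{\mathbf M(x\otimes W^iF_{t'})}\in\Sigma_{2n+1}.
\end{equation}
Integrating and using \eqref{eq:smooth}, we find for $t'\ge0$ that
\begin{equation}\label{eq:WF}
|F_{t'}|^2\sle1,\qquad|W^iF_{t'}|^2\sle Cn^{-2i}\quad(i\le4).
\end{equation}
Put $x'=(I+T^2)^{1/2}x$, so that $|x'|^2=\cE$. By \eqref{eq:ids}, the right side of \eqref{eq:decay} for $i=0$ is
\[
2\re\ip{x'\otimes F_{t'}}{n\mathbf Y(x'\otimes W^2F_{t'})}\sle\cE\big(n^{-1}|F_{t'}|^2+n^3|W^2F_{t'}|^2\big)\sle C\cE/n.
\]
Integration over $[0,t]$ proves the bound on $1-|F|^2$.

The last formula in \eqref{eq:ids} gives $\partial_H\mathbf M=-\im(I-W^2)\mathbf RH\mathbf R$. The matrix $\partial_HM_x$ is a polynomial in $J$ and commutes with $M_x$. Therefore
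\[
-\im t^{-1}\partial_HF=(I-W^2)(x^\top\otimes I)\mathbf RH\mathbf R(x\otimes F).
\]
Substitute the first formula in \eqref{eq:ids} for both copies of $\mathbf R$. The two cross terms are equal, because $H$ and all functions of $T$ are symmetric matrices. This gives \eqref{eq:Fdiff} with
\begin{align*}
\xi_F&=2\im n(I-W^2)\mathbf Y(Tx\otimes W^2F),\\
\zeta_F[H]&=-(x^\top Hx)W^2F-n^2(I-W^2)((Tx)^\top\otimes I)\mathbf YH\mathbf Y(Tx\otimes W^4F).
\end{align*}
The remaining bounds follow from \eqref{eq:WF}, (S2) and $\norm W_\infty\le2$.
\end{proof}

\subsection{The envelope}

A \emph{scale} is a number $t=4^jm\ge1$ with $j\in\mathbb Z$. At scale $t$, put
\begin{equation}\label{eq:param}
\delta=\frac mt,\qquad\eps_t=\mu\delta^2,\qquad\kappa=\frac{m\sqrt g}{\delta^2},\qquad
T_\theta=\frac{\sqrt g}\delta H_{\theta_1}=\frac\kappa tH_{\theta_1},\qquad\cE=1+|T_\theta x|^2.
\end{equation}
Fix $\gamma_0=1/200$. The envelope keeps the first three moments of $\cE$ bounded, and its gradient has the form required by Lemma~\ref{lem:fourier}.

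\begin{proposition}\label{prop:env}
At every scale $t$ there are real vector polynomials $a,\xi_a,\zeta_a$ of degree $O(t)$ in $x$, smooth and compactly supported in $\theta\in V^4$, such that $\kappa^{-1}\nabla_1a=h(x,\xi_a)+\zeta_a$. Moreover, at level $O(t)$,
\[
1-\gamma_0\sle\int|a|^2\sle1,\qquad\int\cE^3|a|^2\sle C,\qquad
\int\cE\Big(|\xi_a|^2+\frac d{\eps_t}|\zeta_a|^2\Big)\sle C\eps_t,
\]
where the integrals are over $\theta$.
\end{proposition}

The proof is in Appendix~\ref{app:env}.

\section{Quadratic convergence}\label{sec:conv}

\subsection{Exact kernel certificates and convergence}

\noindent\textbf{Removing the bias.}
Applied to $a\otimes F$, Lemma~\ref{lem:fourier} represents $h(x)$ with errors. One error has the form $h(x,v)$ with $v$ of order $1/t$, which is too large to charge to the cost. We therefore prove a stronger statement that allows such a term.

\begin{proposition}\label{prop:exact}
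There are absolute constants $s\in(0,1]$ and $K_1,K_2\ge1$ with the following property. Let $h$ satisfy \eqref{eq:hnorm} and let $t$ be a scale. Let $\alpha$ and $\beta$ be polynomials of degree at most $\ell$ with values in $\R$ and $\R^D$, and put $N=\alpha^2+|\beta|^2$. Then
\[
X_t(\alpha,\beta):=\Big(Nh(x)+\frac st\,\alpha\,h(x,\beta),\ K_1\eps_tN\Big)\in\cC_{\ell+K_2t}.
\]
\end{proposition}

\begin{proof}
Call $N$ the \emph{mass} of $X_t(\alpha,\beta)$. We use induction on the scale. If $1\le t<4$, apply \eqref{eq:crude} with $f=2N$ at level $\ell+1$. This suffices because $\eps_t\ge m^2/16\ge4r$.

Let $t\ge4$ and $n=\lceil n_*t\rceil$, where $n_*\ge1$ is an absolute constant chosen below. The constants $C$ in this proof do not depend on $s,n_*,K_1,K_2$. Until we invoke the induction hypothesis, all certificates have level $\ell+O(n)$, because $\alpha$ and $\beta$ enter each squared factor linearly.

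\emph{The amplitude.} Take $a$ from Proposition~\ref{prop:env} and $F=F(x,T_\theta)$ from Lemma~\ref{lem:phase}. Define
\[
\varphi=(\alpha+\im s\,\beta^\top T_\theta x,\ \beta)\in\C^{1+D},\qquad\psi=\varphi\otimes a\otimes F.
\]
By (S2), $N\sle|\varphi|^2\sle(1+s^2\cE)N$. Let $\mathbf e$ be the first basis vector of $\C^{1+D}$, and put $\zeta_F=\sum_ie_i\otimes\zeta_F[H_{e_i}]$. Since $T_\theta=(\kappa/t)H_{\theta_1}$, the product rule gives \eqref{eq:diff} with
\begin{align*}
\xi&=\tfrac st\,\beta\otimes\mathbf e\otimes a\otimes F-\im\,\varphi\otimes\xi_a\otimes F+\varphi\otimes a\otimes\xi_F,\\
\zeta&=-\im\,\varphi\otimes\zeta_a\otimes F+\varphi\otimes a\otimes\zeta_F.
\end{align*}
Here the factors $\R^D$ and $V$ are moved to the front.

Apply Lemma~\ref{lem:fourier} with $\eps=\eps_t$. By Lemma~\ref{lem:phase} and Proposition~\ref{prop:env}, the cost has the certified upper bound
\[
CN\Big(\eps_t+\frac1{t^2}+\frac1{n^2}+\frac{dr}{\eps_tn^4}\Big)\sle C\eps_tN,
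\]
where we used $\eps_t\ge m^2/t^2$ and $n\ge t$. The terms containing $\xi_a$ and $\zeta_a$ do not contribute to the first component, because $a,\xi_a,\zeta_a$ are real. We obtain
\begin{equation}\label{eq:fine}
\Big(\Pi\,h(x)+\frac st\,Z\alpha\,h(x,\beta)+h(x,v)+z,\ C\eps_tN\Big)\in\cC_{\ell+O(n)},
\end{equation}
where, with inner products taken in $\C^n$,
\begin{align*}
\Pi&=\int|\psi|^2,&v&=\int|\varphi|^2|a|^2\re\ip F{\xi_F},\\
Z&=\int|a|^2|F|^2,&z&=\int|\varphi|^2|a|^2\re\ip F{\zeta_F}.
\end{align*}
The same two results give $1-\gamma_0-C/n_*\sle Z\sle1$ and $ZN\sle\Pi\sle(1+Cs^2)N$. Fix $s$ small and then take $n_*$ large, so that
\begin{equation}\label{eq:mass}
1-2\gamma_0\sle Z\sle1,\qquad(1-2\gamma_0)N\sle\Pi\sle(1+\gamma_0)N.
\end{equation}

\emph{The residual.} Put $\vartheta=1-4\gamma_0$. We add four terms to $\vartheta$ times \eqref{eq:fine}.
\begin{enumerate}
\item By (S2) with $b=n^{-2}$, we have $\pm\ip{e_i}z\sle CN/n^2$. Hence \eqref{eq:crude} allows us to add $(-\vartheta z,C\eps_tN)$.

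\item Add $\frac14(1-\vartheta Z)X_{t/4}(\alpha,\beta)$. The multiplier is a sum of squares by \eqref{eq:mass}. The coefficient of $\alpha h(x,\beta)$ becomes exactly $s/t$. The added mass $\Pi_1$ satisfies $\Pi_1\sle\frac32\gamma_0N$.

\item Let $\alpha_l$ run through the real and imaginary parts of the coordinates of $\psi$. Let $\beta_l\in\R^D$ be the corresponding parts of $n\,\varphi\otimes a\otimes\xi_F$. Then $v=n^{-1}\int\sum_l\alpha_l\beta_l$ and $\int\sum_l(\alpha_l^2+|\beta_l|^2)\sle CN$. Add
\[
\frac{\vartheta t}{4sn}\int\sum_lX_{t/4}(\alpha_l,-\beta_l)\,d\theta.
\]
This cancels $\vartheta h(x,v)$. Its mass satisfies $\Pi_2\sle CN/(sn_*)\sle\gamma_0N$, after a final increase of $n_*$.

\item By \eqref{eq:mass}, $3\gamma_0N\sle N-\vartheta\Pi\sle6\gamma_0N$. Therefore $\Pi_3=N-\vartheta\Pi-\Pi_1-\Pi_2$ is a sum of squares. Add $\Pi_3X_{t/4}(1,0)$.
\end{enumerate}
The first component of the sum is that of $X_t(\alpha,\beta)$. The total mass used at scale $t/4$ is $N-\vartheta\Pi\sle6\gamma_0N$, and $\eps_{t/4}=16\eps_t$. Hence the cost has the certified bound $(C+96\gamma_0K_1)\eps_tN$. Since $96\gamma_0<1/2$, it suffices to take $K_1\ge2C$. By the induction hypothesis, the sum lies in the cone of level $\ell+O(n_*t)+K_2t/4$. This is at most $\ell+K_2t$ for a large absolute constant $K_2$.
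\end{proof}

\medskip\noindent\textbf{An unbiased kernel for the channel.}
Define
\[
\Lambda(\Phi)=\begin{cases}d_B^2\sqrt{\log(2d_B)}&\text{if $\Phi$ is a measurement channel},\\ d_B^4&\text{otherwise.}\end{cases}
\]

\begin{proposition}\label{prop:kernel}
For every channel $\Phi$ and every $L\ge1$, there are finitely many $\pi_j\in\Sigma_L$ and Hermitian matrices $y_j$ such that, on the sphere,
\[
\sum_j\pi_j=1,\qquad\sum_j\pi_j(x)y_j=\sigma(x),\qquad
\min_{\omega\in\cO}\norm{y_j-\omega}_1\le C\frac{\Lambda(\Phi)}{L^2}\etatr(\Phi)\quad\text{for all }j.
\]
\end{proposition}

\begin{proof}
Write $\eta=\etatr(\Phi)$. If $\eta=0$, then $\sigma=\tau$ on the sphere and there is nothing to prove. Assume $\eta>0$.

Suppose first that $L<8K_2$. Take an orthonormal basis $b_1,\dots,b_{r'}$ with $\norm{b_i}_1\le2$ of $\Herm(\C^{d_B})$, or of the diagonal matrices for a measurement channel. Give the points $\tau\pm2\eta r'b_i$ the weights
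\[
\frac1{2r'}\Big(1\pm\frac{\ip{b_i}{\sigma(x)-\tau}}{2\eta}\Big).
\]
By \eqref{eq:diam}, these are nonnegative quadratic forms on the sphere. They sum to one and reproduce $\sigma(x)$. The points are within $4r'\eta$ of $\tau$, which suffices because $L$ is bounded.

Now let $L\ge8K_2$, and choose a scale with $L/(8K_2)\le t\le L/(2K_2)$. Take $d=d_B+1$ and
\[
h(x)=\frac{|x|^2}2\oplus\frac{\sigma(x)-|x|^2\tau}{4\eta},
\]
with $V$ diagonal if $\Phi$ is a measurement channel. Condition \eqref{eq:hnorm} follows from \eqref{eq:diam}. Put $\eps=K_1\eps_t\le C\Lambda(\Phi)/L^2$. Proposition~\ref{prop:exact} with $\alpha=1$ and $\beta=0$ gives
\[
(h(x),\eps)=\sum_{j\ge1}f_j(x)\,(z_j,c_j),\qquad f_j\in\Sigma_{L/2},\quad c_j\ge c(z_j).
\]
The cone generated by $h$ is closed, so we can write
\[
z_j=a_j\Big(\frac12\oplus\frac{\omega_j-\tau}{4\eta}\Big)+\Delta_j,\qquad a_j\ge0,\quad\omega_j\in\cO,\quad\norm{\Delta_j}_1\le c_j.
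\]
Let $\Delta_j'\in\R$ and $\Delta_j''$ be the diagonal blocks of $\Delta_j$. Each has trace norm at most $c_j$, and
\[
1=\sum_jf_j(a_j+2\Delta_j'),\qquad\sigma-\tau=\sum_jf_ja_j(\omega_j-\tau)+4\eta\sum_jf_j\Delta_j''.
\]

We form two SOS partitions of unity. The first gives the point $\tau+(1+2\eps)(\omega_j-\tau)$ the weight $f_ja_j/(1+2\eps)$. It gives $\tau$ the remaining weight
\[
\frac2{1+2\eps}\sum_jf_j(c_j+\Delta_j')\in\Sigma_{L/2}.
\]
Its points lie within $4\eps\eta$ of $\cO$, and its mean is $\tau+\sum_jf_ja_j(\omega_j-\tau)$. The second gives the point $4\eta\eps\Delta_j''/c_j$ the weight $f_jc_j/\eps$, for each $j$ with $c_j>0$. Its points have trace norm at most $4\eps\eta$, and its mean is $4\eta\sum_jf_j\Delta_j''$.

For every pair of points, one from each partition, add the points and multiply the weights. The resulting weights lie in $\Sigma_L$, sum to one and reproduce $\sigma$. All resulting points lie within $8\eps\eta$ of $\cO$.
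\end{proof}

\medskip\noindent\textbf{Main convergence.}
It remains to average dual solutions against this kernel in each input block.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every quantum channel $\Phi$, every $k\ge2$ and every $L\ge1$,
\begin{align*}
0\le U_L(\Phi,k)-\Psucc(\Phi,k)&\le C\,\frac{\Lambda(\Phi)}{L^2}\min\Big\{1,\frac{d_B}k\Big\}\etatr(\Phi)\\
&\le C\min\{k,d_B\}\frac{\Lambda(\Phi)}{L^2}\Big(\Psucc(\Phi,k)-\frac1k\Big).
\end{align*}
\end{theorem}

\begin{proof}
Take $\pi_j,y_j$ from Proposition~\ref{prop:kernel}, and let $\rho$ be its distance bound. Every POVM satisfies $\sum_i\norm{M_i}_\infty\le\min\{k,d_B\}$. By \eqref{eq:dual}, for each tuple $\mathbf j=(j_1,\dots,j_k)$ there is a Hermitian matrix $Y_{\mathbf j}$ with
\[
Y_{\mathbf j}\succeq y_{j_i}/k\ \text{ for all }i,\qquad\Tr Y_{\mathbf j}\le\gamma:=\Psucc(\Phi,k)+\rho\min\{1,d_B/k\}.
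\]
Put $\pi_{\mathbf j}=\prod_i\pi_{j_i}(x_i)$ and $Y=\sum_{\mathbf j}\pi_{\mathbf j}Y_{\mathbf j}$. On $\cX$,
\[
Y-\frac{\sigma(x_i)}k=\sum_{\mathbf j}\pi_{\mathbf j}\Big(Y_{\mathbf j}-\frac{y_{j_i}}k\Big),\qquad
\gamma-\Tr Y=\sum_{\mathbf j}\pi_{\mathbf j}(\gamma-\Tr Y_{\mathbf j}).
\]
Each $\pi_{\mathbf j}$ is a sum of squares of polynomials of degree at most $L$ in each block. Thus $(\gamma,Y)$ is feasible in Definition~\ref{def:U}, which proves the first upper bound. The second follows from \eqref{eq:eta}.
\end{proof}

The largest Gram block of the SDP has order $d_B\binom{2d_A+L}L^k$ \cite[Proposition~3.2]{TT}. For fixed $k$, $d_B$ and accuracy, Theorem~\ref{thm:main} makes this polynomial in $d_A$, whereas the level supplied by \eqref{eq:TT} makes it exponential. We claim no new complexity classification here, since in this regime one can also approximate $\Psucc$ by searching a net of decoders.

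\subsection{Binary messages and trace-norm contraction}

Following \cite{TT}, set $E_L(\Phi)=2U_L(\Phi,2)-1$.

\begin{corollary}\label{cor:binary}
For every channel $\Phi$ and every $L\ge1$,
\[
\etatr(\Phi)\le E_L(\Phi)\le\Big(1+C\,\frac{\min\{d_A^2,\Lambda(\Phi)\}}{L^2}\Big)\etatr(\Phi).
\]
\end{corollary}

\begin{proof}
Use $E_L-\etatr=2(U_L-\Psucc)$ and combine Theorem~\ref{thm:main} with \eqref{eq:TT}.
\end{proof}

\section{A lower bound for binary messages}\label{sec:lower}

Auxiliary notation in this section is independent of Sections~\ref{sec:kernel} and~\ref{sec:conv}. We use the following form of the SOS lower bound for 3XOR.

\begin{theorem}[Grigoriev \cite{Gri}, Schoenebeck \cite{Sch}]\label{thm:xor}
There is $c_0>0$ such that the following holds for every sufficiently large $n$, with $\ell=\lceil c_0n\rceil$. There is a list of $M\ge1$ triples $e=(a,b,c)$ of distinct indices in $\{1,\dots,n\}$, with signs $s_e$, such that
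\[
\val(z):=\frac1M\sum_{e=(a,b,c)}s_ez_az_bz_c\le\frac12\qquad(z\in\{\pm1\}^n).
\]
Moreover, a linear functional $\pE$ on the functions of degree at most $2\ell$ on $\{\pm1\}^n$ satisfies $\pE1=\pE\val=1$ and $\pE f^2\ge0$ whenever $\deg f\le\ell$.
\end{theorem}

By positivity, $\pE$ takes values in $[-1,1]$ on monomials. Extend it by zero on multilinear monomials of degree greater than $2\ell$. Parseval's identity then gives
\begin{equation}\label{eq:pE}
|\pE f|\le2^{n/2}\max_z|f(z)|.
\end{equation}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1>0$ such that, for every sufficiently large $n$, some measurement channel $\Phi_n$ with $d_A=n+3$ and $d_B=2n+2$ satisfies $\etatr(\Phi_n)=1/(n+1)$ and
\[
E_L(\Phi_n)\ge\Big(1+c_1\min\Big\{1,\frac{n^2}{L^2}\Big\}\Big)\etatr(\Phi_n)\qquad\text{for every }L\ge1.
\]
\end{theorem}

\begin{proof}
\emph{The channel.} Take the instance in Theorem~\ref{thm:xor}, with $\ell\ge3$. Let $w_a$ be the number of triples containing $a$, divided by $3M$, so that $\sum_aw_a=1$. Put $\alpha=1/72$. For $v=(v_0,\dots,v_n)\in\C^{n+1}$ and $1\le c\le n$, define
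\[
f_c(v)=\frac1{1+3\alpha/4}\Big(2\sqrt{w_c}\,\re(\bar v_0v_c)+\frac{2\alpha}M\sum_{e=(a,b,c)}s_e\frac{\re(\bar v_av_b)}{\sqrt{w_aw_b}}\Big).
\]
The sum is over the triples with last entry $c$. For $z\in\{\pm1\}^n$, the two terms give
\[
(1+3\alpha/4)\sum_cz_cf_c(v)=v^\dagger(T_z+\alpha T_z')v.
\]
Let $v_z=(1,z_1\sqrt{w_1},\dots,z_n\sqrt{w_n})/\sqrt2$. The only nonzero eigenvalues of $T_z$ are the simple eigenvalues $\pm1$, and $T_zv_z=v_z$. Also $v_z^\dagger T_z'v_z=\val(z)$. The inequality $2|v_av_b|/\sqrt{w_aw_b}\le|v_a|^2/w_a+|v_b|^2/w_b$ gives $\norm{T_z'}_\infty\le3$. If a unit vector $v$ has a component of norm $y$ orthogonal to $v_z$, then
\[
v^\dagger(T_z+\alpha T_z')v\le1-y^2+\alpha\big(\tfrac12+6y+3y^2\big)\le1+\tfrac\alpha2+18\alpha^2=1+\tfrac{3\alpha}4.
\]
Hence $\sum_c|f_c(v)|\le|v|^2$. With $\alpha'=\alpha/(1+3\alpha/4)$, we also have
\begin{equation}\label{eq:B}
B(z):=1-\sum_cz_cf_c(v_z)=\alpha'\big(\tfrac34-\val(z)\big)\in[0,1],\qquad\pE B=-\alpha'/4.
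\end{equation}

For $u=(u_+,u_-,v)\in\C^{n+3}$, put $f_0(u)=|u_+|^2-|u_-|^2$ and $f_c(u)=f_c(v)$. Let $\Phi_n$ have outcomes $(c,\pm)$, $0\le c\le n$, with probabilities $(|u|^2\pm f_c(u))/(2n+2)$. These are nonnegative Hermitian forms summing to $|u|^2$, so they define a measurement. Since $\sum_{c=0}^n|f_c(u)|\le|u|^2$, any two outputs differ by at most $2/(n+1)$ in trace norm. Equality holds for the inputs $(1,0,0)$ and $(0,1,0)$. Thus $\etatr(\Phi_n)=2\Psucc(\Phi_n,2)-1=1/(n+1)$.

\emph{Restricting a certificate.} By monotonicity we may assume $L\ge\ell$. Put $\rho=\ell/L\le1$. Let $(\gamma,Y)$ be feasible at level $L$, and write $2\gamma-1=(1+\eps/2)/(n+1)$. It suffices to prove $\eps=\Omega(\rho^2)$. We may assume $0<\eps\le\rho^2$, since $\gamma$ can be increased slightly.

Using the diagonal entries of $Y$, define $Z_c=4(n+1)(Y_{c,+}+Y_{c,-})-2$, and put $\Delta_c=f_c(x_1)-f_c(x_2)$. Feasibility shows that $Z_c\pm\Delta_c$ and $2+\eps-\sum_cZ_c$ are sums of squares with factors of degree at most $L$ in each block. Consider the identity
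\begin{align*}
2+\eps-\Delta_0-\sum_{c\ge1}z_c\Delta_c={}&\Big(2+\eps-\sum_{c\ge0}Z_c\Big)+(Z_0-\Delta_0)\\
&+\sum_{c\ge1}\Big[\frac{1+z_c}2(Z_c-\Delta_c)+\frac{1-z_c}2(Z_c+\Delta_c)\Big].
\end{align*}
Substitute $x_1=(\cos\phi,0,v_z\sin\phi)$ and $x_2=(0,1,0)$. As $(1\pm z_c)/2$ equals its square, we obtain
\begin{equation}\label{eq:Psi}
\eps+B(z)\sin^2\phi=|\Psi(\phi,z)|^2,
\end{equation}
where $\Psi$ is a real vector trigonometric polynomial of degree at most $L$ in $\phi$. In its Taylor expansion $\Psi=\sum_j\Psi_j(z)\phi^j$, the coefficient $\Psi_j$ has degree at most $j+1$ in $z$. This is because every occurrence of $z$ in $x_1$ comes with a factor $\sin\phi$.

\emph{Truncating the squares.} Let $o(\phi)=\sqrt\eps\cos\phi-\im\sqrt{1+\eps}\sin\phi$. For real $\phi$, we have $|\Psi|^2\le\eps+\sin^2\phi=|o|^2$. Both $e^{\im L\phi}\Psi$ and $e^{\im\phi}o$ are polynomials in $e^{\im\phi}$, and the second has no zero in the closed unit disc. The maximum principle, applied to their quotient, gives $|\Psi|\le e^{(L-1)\operatorname{Im}\phi}|o|$ when $\operatorname{Im}\phi\ge0$. By conjugation symmetry, $|\Psi|\le3\rho e^\ell$ on the whole complex circle $|\phi|=\rho$. Cauchy's estimate yields $|\Psi_j|\le3e^\ell\rho^{1-j}$.

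Take $\phi=\beta\rho$ with $0<\beta\le1/4$, and put $\Psi_{<}=\sum_{j<\ell}\Psi_j\phi^j$. Then $|\Psi|\le2\rho$ and $|\Psi-\Psi_<|\le6\rho(e\beta)^\ell$, so
\[
\big||\Psi|^2-|\Psi_<|^2\big|\le60\rho^2(e\beta)^\ell.
\]
The degree of $\Psi_<$ in $z$ is at most $\ell$, so $\pE|\Psi_<|^2\ge0$. Apply $\pE$ to \eqref{eq:Psi} and use \eqref{eq:pE} and \eqref{eq:B}. With $c_2=2^{1/(2c_0)}e$, this gives
\[
\eps\ge\frac{\alpha'}4\sin^2(\beta\rho)-60\rho^2(c_2\beta)^\ell\ge\rho^2\Big(\frac{\alpha'\beta^2}8-60(c_2\beta)^\ell\Big).
\]
Since $\ell\ge3$, a sufficiently small absolute constant $\beta$ gives $\eps\ge\alpha'\beta^2\rho^2/16$. Finally, $\rho\ge c_0n/L$.
\end{proof}

\section*{Declaration of AI Usage}
This paper was produced by an AI model. Its proofs have not been formally verified or independently refereed.

\appendix
\section{Construction of the envelope}\label{app:env}

This appendix proves Proposition~\ref{prop:env}, in the notation of Section~\ref{sec:kernel}. The guiding fact is that, for a positive definite operator $\Gamma$ on $V$, the integral of $(\det\Gamma)^2(1+\sum_i\ip{\theta_i}{\Gamma\theta_i})^{-2m}$ over $V^4$ does not depend on $\Gamma$. We need a polynomial version on a bounded domain, with certified estimates.

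\begin{lemma}\label{lem:q}
For every integer $m\ge16$ and every $b\ge2$, there is a real polynomial $q$ of degree $O(m\sqrt b)$ such that
\[
|y^mq(y)-1|\le10^{-3},\qquad|y^{m+1}q'(y)/m+1|\le10^{-3}\qquad(1\le y\le b).
\]
In particular, on this interval,
\begin{equation}\label{eq:q}
(q')^2\le4m^2q^2,\qquad(y^iq^2)'\le-my^{i-1}q^2\quad(1\le i\le m/2).
\end{equation}
\end{lemma}

\begin{proof}
A rescaled Chebyshev polynomial $T$ of degree $O(\sqrt b)$ has $T(0)=1$ and $|T|\le1/8$ on $[1,b]$. The polynomial
\[
P=\sum_{i<m}\binom{2m}iT^i(1-T)^{2m-i}
\]
is divisible by $y^{m+1}$. By the binomial theorem, $|1-P|\le4^m(9/64)^m<10^{-3}$ on $[1,b]$. Take $q(y)=b^{-m}+m\int_y^bP(z)z^{-m-1}dz$. The first two bounds follow. They give $-1.01m\le yq'/q\le-0.99m$, which implies \eqref{eq:q}.
\end{proof}

\medskip\noindent\textbf{The domain.}
There is a set $\mathcal N\subset V$ of at most $81^p$ unit vectors with $\norm u_\infty\le2\max_{v\in\mathcal N}|\ip vu|$ for all $u\in V$. In the diagonal case, take the standard basis. In the other case, take the projectors onto a $1/4$-net of the unit sphere of $\C^d$ with at most $9^{2d}$ points. Define
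\[
f(\theta)=\sum_{i=1}^4\sum_{v\in\mathcal N}\ip v{\theta_i}^{2p}+\Big(\frac{|\theta|^2}g\Big)^p.
\]
The polynomial $f$ is convex, and $\nu=f^{1/(2p)}$ is a norm with $\nu(\theta)\le18|\theta|$. By H\"older's inequality, its Laplacian satisfies
\begin{equation}\label{eq:lap}
\Delta f\le\Big(4p^2(4|\mathcal N|)^{1/p}+\frac{2p(2p+4r)}g\Big)f^{1-1/p}\le C_0p^2f^{1-1/p}
\end{equation}
for an absolute constant $C_0$.

Let $\Omega=\{\nu\le R/\sqrt g\}$, where $R\ge1$ is an absolute constant fixed below. On $\Omega$ we have $|\theta|\le R$ and $\norm{\theta_i}_\infty\le2R/\sqrt g$. Composing $\nu$ with a univariate cutoff gives a smooth $\chi:V^4\to[0,1]$ that equals one on $\frac12\Omega$, vanishes outside $\Omega$, and satisfies $|\nabla\chi|\le54\sqrt g/R$.

\medskip\noindent\textbf{The density.}
Define an operator $G=G(x)$ on $V$ by $\ip u{Gv}=g\ip{H_ux}{H_vx}$. For an integer $j\ge0$, put $\lambda_j=16^j-1$, and take $q_j$ from Lemma~\ref{lem:q} with $b=16^{j+1}R^2$. For $q=q_j$ and $0\le\lambda\le\lambda_j$, set
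\[
\Gamma=I+\lambda G,\qquad\mathsf D=\det\nolimits_V\Gamma,\qquad Q=1+\ip\theta{\Gamma\theta},\qquad w=\mathsf D^2q(Q)^2.
\]
Operators on $V$ act on $V^4$ componentwise. For $\theta\in\Omega$ we have $\ip\theta{G\theta}\sle16R^2$. Thus $Q$ is a quadratic form on the sphere with values in $[1,b]$, and (S3) applies. Since $\deg\mathsf D\le2r$ and $\deg q=O(4^jm)$, the estimates \eqref{eq:mat}--\eqref{eq:gron} below hold at level $O(4^jm)$.

We have $G=\mathsf J^\top\mathsf J$ with $\mathsf J$ linear in $x$, and $\mathsf D\Gamma^{-1}$ is a polynomial matrix commuting with $G$. Consequently $\mathsf D^2\Gamma^{-1}G^i=(\mathsf D\Gamma^{-1})(G^i+\lambda G^{i+1})(\mathsf D\Gamma^{-1})$ is a matrix sum of squares for $i=0,1,2$. Also,
\[
I-\Gamma^{-1}=\lambda\Gamma^{-1}G,\qquad I+G-(1+\lambda)\Gamma^{-1}G=\Gamma^{-1}(I+\lambda G^2).
\]
For $u\in V^4$ independent of $x$, we have $\ip u{Gu}\sle g|u|^2$, and therefore
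\begin{equation}\label{eq:mat}
0\sle\mathsf D^2\ip u{\Gamma^{-1}u}\sle\mathsf D^2|u|^2,\qquad
0\sle\mathsf D^2\ip u{\Gamma^{-1}Gu}\sle\frac{1+g}{1+\lambda}\mathsf D^2|u|^2.
\end{equation}

\medskip\noindent\textbf{Moments and tails.}
Let $I_i=\int_\Omega Q^iw\,d\theta$. The outward flux of the vector field $Q^iw\,\theta$ through $\partial\Omega$ is a sum of squares. Use the divergence theorem, $\dim V^4=m/2$, $\ip\theta{\nabla Q}=2(Q-1)$ and \eqref{eq:q}. For $1\le i\le m/2$, this gives
\[
0\sle\int_\Omega Q^{i-1}w\Big(\frac m2Q-2m(Q-1)\Big)=\frac m2(4I_{i-1}-3I_i).
\]
Hence
\begin{equation}\label{eq:mom}
I_i\sle2^iI_0\qquad(0\le i\le m/2).
\end{equation}

Next consider the field $Qw\,\Gamma^{-1}\nabla f$, which is polynomial in $x$. The outward normal is parallel to $\nabla f$, so the flux is a sum of squares by \eqref{eq:mat}. Since $\nabla Q=2\Gamma\theta$ and $\ip\theta{\nabla f}=2pf$, the divergence is
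\[
Qw\Tr(\Gamma^{-1}\nabla^2f)+4pf\,\mathsf D^2\,(yq^2)'\big|_{y=Q}\ \sle\ Qw\,\Delta f-4pm\,fw.
\]
Here we used $\nabla^2f\succeq0$, \eqref{eq:mat} and \eqref{eq:q}. By \eqref{eq:lap}, $p/m\le1/g$, and Young's inequality certified through (S3),
\[
\int_\Omega fw\sle\int_\Omega f^{1-1/p}\,\frac{C_0Q}g\,w\sle\Big(1-\frac1p\Big)\int_\Omega fw+\frac1p\Big(\frac{C_0}g\Big)^pI_p.
\]
Thus $\int_\Omega fw\sle(2C_0/g)^pI_0$. Outside $\frac12\Omega$ we have $f\ge(R^2/(4g))^p$, so
\begin{equation}\label{eq:tail}
\int_{\Omega\setminus\frac12\Omega}w\sle(8C_0/R^2)^pI_0.
\end{equation}
Let $Z(q,\lambda)=\int\chi^2w$. If $R^2\ge16C_0$, then \eqref{eq:tail} gives $I_0\sle2Z(q,\lambda)$.

\medskip\noindent\textbf{Dependence on $\lambda$.}
Keep $q$ fixed. Because $\theta$ has four components,
\[
\partial_\lambda w=2w\Tr_V(\Gamma^{-1}G)+\mathsf D^2(q^2)'(Q)\ip\theta{G\theta}=\tfrac12\operatorname{div}_\theta(w\,\Gamma^{-1}G\theta).
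\]
Integration by parts gives $\partial_\lambda Z=-\int\chi\,w\,\ip{\nabla\chi}{\Gamma^{-1}G\theta}$. The integrand vanishes on $\frac12\Omega$, and $|\nabla\chi||\theta|\le54\sqrt g$. Polarizing \eqref{eq:mat} and applying \eqref{eq:tail}, we obtain
\begin{equation}\label{eq:gron}
\pm\partial_\lambda Z\sle\frac{108(1+g)\sqrt g\,(8C_0/R^2)^p}{1+\lambda}\,Z\sle\frac{10^{-3}}{1+\lambda}\,Z.
\end{equation}
The last step holds for a sufficiently large absolute constant $R$, since $g\le2^p$. Fix such an $R$.

Put $Z_j=Z(q_j,\lambda_j)$. By Lemma~\ref{lem:q} and (S3), $Z(q_{j+1},\lambda_j)$ is certified to lie between $0.995Z_j$ and $1.005Z_j$. By \eqref{eq:gron}, the $\lambda$-derivatives of $(1+\lambda)^{1/1000}Z$ and $-(1+\lambda)^{-1/1000}Z$ are sums of squares. Integrate them from $\lambda_j$ to $\lambda_{j+1}$ with $q=q_{j+1}$. As $16^{1/1000}<1.003$, this proves
\begin{equation}\label{eq:ratio}
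0.99Z_j\sle Z_{j+1}\sle1.01Z_j\qquad\text{at level }O(4^jm).
\end{equation}

\medskip\noindent\textbf{Normalization.}
The errors in \eqref{eq:ratio} could accumulate with $j$. We prevent this by one Newton step for the reciprocal at each $j$. We construct sums of squares $S_j$ with
\begin{equation}\label{eq:newton}
1-\gamma_0\sle S_jZ_j\sle1.
\end{equation}
The polynomial $Z_0$ is a positive constant, so take $S_0=1/Z_0$. Given $S_j$, put $e=1-S_jZ_{j+1}$. By \eqref{eq:ratio} and \eqref{eq:newton}, $\pm e\sle0.02$. Therefore $S_{j+1}=S_j(1+e)$ is a sum of squares, and
\[
1-S_{j+1}Z_{j+1}=e^2=0.02^2-(0.02-e)(0.02+e).
\]
This proves \eqref{eq:newton} for $j+1$. Let $\ell_j$ bound the levels of $S_j$ and of \eqref{eq:newton}. We can take $\ell_0=0$ and $\ell_{j+1}=2\ell_j+O(4^jm)$. Hence $\ell_j=O(4^jm)$.

\begin{proof}[Proof of Proposition~\ref{prop:env}]
Let $t=4^jm$ and $j_+=\max\{j,0\}$. Use $\lambda=\lambda_{j_+}$, $q=q_{j_+}$ and $S=S_{j_+}$. Write $S=|\mathbf s|^2$ for a real vector polynomial $\mathbf s$, and set
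\[
a=\chi\,\mathsf D\,q(Q)\,\mathbf s.
\]
If $j\ge0$, all degrees and levels above are $O(t)$. If $j<0$, then $\lambda=0$, so $Q,w,S$ and $a$ do not depend on $x$. In that case \eqref{eq:mom}, \eqref{eq:tail} and \eqref{eq:newton} are inequalities between numbers, and the estimates below have level $O(1)$.

The normalization of $a$ is \eqref{eq:newton}. In all cases $\lambda\le\delta^{-2}\le1+\lambda$, so on $\Omega$,
\[
\cE\sle1+(1+\lambda)\ip\theta{G\theta}\sle Q+16R^2\sle CQ.
\]
By \eqref{eq:mom}, $I_0\sle2Z_{j_+}$ and \eqref{eq:newton},
\begin{equation}\label{eq:last}
\int_\Omega\cE^3Sw\sle C.
\end{equation}
This gives the moment bound, since $|a|^2=\chi^2Sw$.

Finally, $\nabla_1Q=2\theta_1+2\lambda G\theta_1$ and $G\theta_1=g\,h(x,H_{\theta_1}x)$. With the parameters \eqref{eq:param}, we get $\kappa^{-1}\nabla_1a=h(x,\xi_a)+\zeta_a$, where
\[
\xi_a=\frac{2\lambda\delta^3}m\,\chi\,\mathsf D\,q'(Q)\,T_\theta x\otimes\mathbf s,\qquad
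\zeta_a=\frac{\mathsf D}\kappa\big(q(Q)\nabla_1\chi+2\chi\,q'(Q)\theta_1\big)\otimes\mathbf s.
\]
Both are supported in $\Omega$. There, \eqref{eq:q} and $\lambda\delta^2\le1$ give
\[
|\xi_a|^2\sle16\delta^2\cE\,Sw,\qquad
|\zeta_a|^2\sle\frac{C(g+m^2)}{\kappa^2}Sw\sle\frac{C\delta^4}gSw=\frac{C\eps_t^2}dSw.
\]
Since $\delta^2\le\eps_t$, the last assertion follows from \eqref{eq:last}.
\end{proof}

\end{document}
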